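\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Asum}{\mathcal A^{\rm sum}}
\newcommand{\Amax}{\mathcal A^{\rm max}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{defe}[theorem]{Definition}

\begin{document}
\title[Limits on Characterizing Admissible Objective Functions]{Limits on Characterizing Admissible Polynomial Objective Functions for Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cohen-Addad et al.\ [J.~ACM 2019] call an objective function for hierarchical clustering admissible if it selects exactly the generating trees of every input that has one. Ando and Tsukuba [arXiv 2026] studied sum-type and max-type objective functions whose scaling function is a symmetric polynomial without constant term. Up to degree two, they characterized admissibility by finitely many linear conditions on the coefficients. In degree three, they gave a sufficient condition for the sum type.

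In this paper, we show how far such characterizations can be extended. We characterize the admissible cubic scaling functions of both types. We prove that the admissible polynomials of degree at most $d$ form a semialgebraic set if and only if $d\le2$ for the sum type, and if and only if $d\le3$ for the max type. Our main result is that recognizing admissibility from rational coefficients written in binary is coNP-complete for every fixed $d\ge11$ for the sum type, and for every sufficiently large fixed $d$ for the max type.
\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The input to hierarchical clustering is a finite set $X$ with a nonnegative symmetric similarity matrix $M$. The output is a \emph{cluster tree}, that is, a rooted binary tree $T$ with leaf set $X$. For an internal node $v$, let $X_v^+$ and $X_v^-$ be the sets of leaves below its two children. Dasgupta~\cite{Das} proposed to choose $T$ by minimizing
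\begin{equation}\label{eq:sum}
\Gamma(T)=\sum_v\Bigl(\sum_{x\in X_v^+,\,y\in X_v^-}M(x,y)\Bigr)\,g(|X_v^+|,|X_v^-|)
\end{equation}
with $g(a,b)=a+b$.

Cohen-Addad et al.~\cite{CKMM} asked which other symmetric \emph{scaling functions} $g\colon\N^2\to\R$ are reasonable, where $\N=\{1,2,\dots\}$. A cluster tree is a \emph{generating tree} of $M$ if, for $x\ne y$, the value $M(x,y)$ depends only on the lowest common ancestor of $x$ and $y$, and does not decrease as this ancestor moves away from the root. An objective function is \emph{admissible} if, for every finite $X$ and every $M$ that has a generating tree, the optimal trees and the generating trees coincide. Cohen-Addad et al.\ expressed admissibility of~\eqref{eq:sum} as an infinite system of linear conditions on the values of $g$.

Ando and Tsukuba~\cite{AT} call~\eqref{eq:sum} a \emph{sum-type} objective function. They found a similar infinite system for the \emph{max-type} objective functions
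\begin{equation*}
\Gamma(T)=\sum_v\Bigl(\max_{x\in X_v^+,\,y\in X_v^-}M(x,y)\Bigr)\,g(|X_v^+|,|X_v^-|).
\end{equation*}
For polynomials $g$ of degree at most two, they reduced both systems to finitely many linear conditions on the coefficients. They also gave a sufficient condition for cubic polynomials of the sum type. One may hope that longer calculations would settle every fixed degree in the same way.

In this paper, we show that this is impossible. Let $\Asum_d$ and $\Amax_d$ be the sets of real symmetric polynomials $g$ of degree at most $d$, with $g(0,0)=0$, that give admissible objective functions of the two types. The constant term is omitted as in the normal forms of~\cite{AT}. Our negative results remain true if it is allowed, since they concern a special case.

We first characterize $\Asum_3$ and $\Amax_3$. Recall that a set is \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial inequalities. We prove that $\Asum_d$ is semialgebraic exactly when $d\le2$, and that $\Amax_d$ is semialgebraic exactly when $d\le3$. Thus the sum-type theorem of~\cite{AT} already reaches the last degree in which a description of this kind exists, while the max-type theorem can be improved by exactly one degree.

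Other kinds of description remain conceivable. Indeed, our description of $\Asum_3$ uses the floor function. Our main result is that membership in $\Asum_d$ is coNP-complete for every fixed $d\ge11$, and that membership in $\Amax_d$ is coNP-complete for every sufficiently large fixed $d$. Here and below, the input is the list of coefficients, which are rational numbers written in binary. In these degrees, admissibility has no polynomial-time test unless $\mathrm P=\mathrm{NP}$, and no short, efficiently checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$.

We reduce from the quadratic congruence problem of Manders and Adleman~\cite{MA}. De Loera et al.~\cite{DHKW} used that problem, through the quartic $(s^2-\alpha-\beta j)^2$, to prove that polynomial minimization in two integer variables is NP-hard, and we borrow this encoding. See~\cite{DHWZ,Wei} for cubic minimization. Those reductions are free to choose the polynomial and its domain. Here the domain is fixed, and the whole system of inequalities is determined by one univariate polynomial. Our task is to construct a polynomial for which a continuous version of the system is tight at a single, very degenerate point. The congruence is then placed in a small neighborhood of that point.

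Section~\ref{sec:sum} treats the sum type and Section~\ref{sec:max} the max type. Section~\ref{sec:conc} lists what remains open. The reduction shared by both types is proved in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds for Sum-Type Objective Functions}\label{sec:sum}

In this section, we first settle the cubic case and determine when $\Asum_d$ is semialgebraic. We then study the complexity of membership in $\Asum_d$.

\subsection{Cubic Scaling Functions and Finite Descriptions}

We call an objective function \emph{uniform} if, for each $X$, all cluster trees have the same value when $M\equiv1$.

\begin{proposition}[Cohen-Addad et al.~\cite{CKMM}]\label{prop:ckmm}
A sum-type objective function with symmetric scaling function $g$ is admissible if and only if it is uniform and $g(a+1,b)>g(a,b)$ for all $a,b\in\N$.
\end{proposition}

Write $F^\sharp(a,b)=F(a+b)-F(a)-F(b)$. The next lemma is the polynomial case of an observation used in both~\cite{CKMM} and~\cite{AT}.

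\begin{lemma}\label{lem:normal}
Let $g$ be a symmetric polynomial with $g(0,0)=0$. Its sum-type (respectively, max-type) objective function is uniform if and only if $ab\,g=F^\sharp$ (respectively, $g=F^\sharp$) for a polynomial $F$ with $F(0)=0$.
\end{lemma}
\begin{proof}
Let $G=ab\,g$ or $G=g$, respectively. When $M\equiv1$, a split into parts of sizes $a$ and $b$ costs $G(a,b)$. If $G=F^\sharp$, these costs telescope to $F(|X|)-|X|F(1)$. Conversely, let $F(n)$ be the common value of the trees with $n$ leaves. Then $G=F^\sharp$ on $\N^2$. Since $F(n+1)-F(n)=G(n,1)$, the function $F$ extends to a polynomial. Hence $G=F^\sharp$ identically, and $F(0)=-G(0,0)=0$.
\end{proof}

Note that $\deg F^\sharp=\deg F$ whenever $\deg F\ge2$. Taking $F=\lambda x^5/5+\mu x^4/2+\nu x^3/3$, we recover the normal form of~\cite{AT} for uniform sum-type objective functions with $\deg g\le3$:
\begin{equation}\label{eq:cubic}
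g(a,b)=\lambda\bigl((a+b)^3-(a+b)ab\bigr)+\mu\bigl(2(a+b)^2-ab\bigr)+\nu(a+b).
\end{equation}
The sufficient condition of~\cite{AT} requires $\mu\ge0$. In fact, $\mu$ may be negative.

\begin{theorem}\label{thm:cubic}
The set $\Asum_3$ consists of the polynomials~\eqref{eq:cubic} that satisfy one of the following conditions:
\begin{itemize}
\item[(i)] $\lambda=0$, $\mu\ge0$ and $9\mu+\nu>0$;
\item[(ii)] $\lambda>0$, and the quantity
\begin{equation}\label{eq:diff}
\lambda(a^2+a+2n^2+2n+1)+\mu(a+3n+2)+\nu
\end{equation}
is positive at $a=\max\{1,\lfloor-\mu/(2\lambda)\rfloor\}$, $n=\max\{2,\lfloor-3\mu/(4\lambda)\rfloor\}$.
\end{itemize}
\end{theorem}
\begin{proof}
With $n=a+b$, the difference $g(a+1,b)-g(a,b)$ equals~\eqref{eq:diff}. It must be positive for all integers $n>a\ge1$. This is impossible if $\lambda<0$, and it is equivalent to (i) if $\lambda=0$.

Let $\lambda>0$ and $t=-\mu/\lambda$. Then~\eqref{eq:diff} is a function of $a$ plus a function of $n$, with backward differences $\lambda(2a-t)$ and $\lambda(4n-3t)$. Hence the pair in (ii) minimizes it over all integers $a\ge1$, $n\ge2$. This pair satisfies $n>a$, because $a=1$ when $t<4$, and $3t/4\ge t/2+1$ when $t\ge4$.
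\end{proof}

The next lemma shows that the rounding in (ii) cannot be replaced by polynomial inequalities.

\begin{lemma}\label{lem:semi}
Let $(u_i,v_i)_{i\in\N}$ be real pairs with $u_i\to\infty$ and $v_i\ge cu_i^2$ for some $c>0$. Then $S=\{(t,\nu)\in\R^2\mid v_i-tu_i+\nu>0\text{ for all }i\}$ is not semialgebraic.
\end{lemma}
\begin{proof}
On each bounded interval, $tu_i-v_i\to-\infty$ uniformly in $t$. Thus $\psi(t)=\max_i(tu_i-v_i)$ is locally a maximum of finitely many affine functions, and $S=\{(t,\nu)\mid\nu>\psi(t)\}$. If $S$ is semialgebraic, then so is $\psi$, and $\psi$ is differentiable outside a finite set~\cite{BCR}. It is therefore affine for large $t$. This contradicts $\psi(t)\ge tu_i-v_i$, since the $u_i$ are unbounded.
\end{proof}

\begin{theorem}\label{thm:semisum}
The set $\Asum_d$ is semialgebraic if and only if $d\le2$.
\end{theorem}
\begin{proof}
For $d\le2$, use condition (i) of Theorem~\ref{thm:cubic}, which is the characterization of~\cite{AT}. For $d\ge3$, intersect $\Asum_d$ with the plane of polynomials~\eqref{eq:cubic} with $\lambda=1$, and write $\mu=-t$. By~\eqref{eq:diff}, Lemma~\ref{lem:semi} applies with $u=a+3n+2\in[n,5n]$ and $v=a^2+a+2n^2+2n+1\ge n^2$.
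\end{proof}

\subsection{Complexity of Recognition}\label{sec:sumhard}

We begin with upper bounds.

\begin{proposition}\label{prop:conp}
For each fixed $d$, membership in $\Asum_d$ is in coNP. For $d\le4$, it is decidable in polynomial time.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:normal}, linear algebra suffices to test uniformity and to find $F=\sum_{j\le r}c_jx^j$. We reject $g=0$, so we may assume $r\ge3$ and $c_r\ne0$. For $j\ge3$, the monomial $x^j$ contributes to $g(a+1,b)-g(a,b)$ a polynomial of degree $j-3$ with nonnegative coefficients, in which both $a^{j-3}$ and $b^{j-3}$ occur. This contribution is $\Theta((a+b)^{j-3})$ on $\N^2$. Hence the difference has the sign of $c_r$ once $a+b\ge R$, for an integer $R=O(\max_j|c_j/c_r|)$.

Thus, if an inequality of Proposition~\ref{prop:ckmm} fails, then one fails in $[1,R]^2$. This gives a certificate of polynomial length. For $d\le4$, the difference has degree at most three. Del Pia et al.~\cite{DHWZ} proved that such a polynomial can be minimized over the integer points of a rational polygon in polynomial time.
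\end{proof}

We state the reduction in a form that also covers the max type. Let $k\ge2$ and $Z\subseteq\R^k$, and let $\Omega\colon Z\to(0,\infty)$ be continuous. Let $D(p,h;z)$ be a fixed polynomial with rational coefficients in a parameter vector $p$, a scalar $h$ and $z\in\R^k$, and suppose that $D$ is linear in $p$. For variables $x$ and $w=(w_1,\dots,w_{k-1})$, we call the monomials
\[
x^i\quad(0\le i\le5),\qquad x^iw_j\quad(0\le i\le2,\ 1\le j\le k-1)
\]
\emph{low}. They are the monomials of weight less than six when $x$ has weight one and each $w_j$ has weight three.

\begin{defe}\label{def:flat}
Let $p^\circ$ and $z^\circ$ have real algebraic coordinates, with $z^\circ$ in the interior of $Z$, and put $D_0(z)=D(p^\circ,0;z)$. We call $(p^\circ,z^\circ)$ a \emph{flat zero} of $D$ if, for some $U\in\mathrm{GL}_k(\Z)$, the following hold in the coordinates $z=z^\circ+U(x,w)$.
\begin{itemize}
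\item[(F1)] There are a positive definite quadratic form $q$ and a constant $c>0$ such that, near $z^\circ$,
\[
D_0=q(w)+cx^6+O\bigl((|x|+|w|)(|w|^2+x^6)\bigr).
\]
\item[(F2)] Outside each neighborhood of $z^\circ$, the function $D_0/\Omega$ has a positive lower bound on $Z$. Moreover, $|D(p,h;z)-D_0(z)|=O\bigl((|p-p^\circ|+h)\,\Omega(z)\bigr)$ for $z\in Z$, $|p-p^\circ|\le1$ and $0\le h\le1$.
\item[(F3)] The linear map sending $p$ to the coefficients of the low monomials of $D(p,0;\cdot)$ is surjective.
\end{itemize}
\end{defe}

\begin{lemma}\label{lem:reduction}
Suppose that $D$ has a flat zero. Then it is coNP-hard to decide, given a rational vector $p$ and a positive integer $1/h$ in binary, whether $D(p,h;z)>0$ for all $z\in Z\cap h\Z^k$.
\end{lemma}

The proof is given in the Appendix. For the sum type, $p$ is a univariate polynomial of degree at most $11$, identified with its coefficient vector. We take $Z=(0,\infty)^2$, $\Omega(a,b)=(1+a+b)^{10}$, and
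\[
G_p(a,b)=\int_0^1\!\!\int_0^1p(as+bt)\,ds\,dt,\qquad D(p,h;a,b)=\frac{G_p(a+h,b)-G_p(a,b)}{h}.
\]
Then $D$ is a polynomial of degree at most $10$ in $(a,b)$, and
\begin{equation}\label{eq:D0}
D(p,0;a,b)=\int_0^1\!\!\int_0^1s\,p'(as+bt)\,ds\,dt=\frac{H_p(a,b)}{a^2b},
\end{equation}
where
\[
H_p(a,b)=\int_0^au\,\bigl(p(u+b)-p(u)\bigr)\,du.
\]

We now construct a flat zero. For $A\in[5/4,3/2]$, put
\[
\omega(u)=(u-A)(u-A-1),\qquad
\chi(u)=\begin{cases}\min\{u,1\}&\text{if }0\le u\le A,\\ 1-u&\text{if }A<u\le A+1.\end{cases}
\]
A change of variable gives
\begin{equation}\label{eq:chi}
H_p(A,1)=-\int_0^{A+1}\chi p.
\end{equation}
The function $\chi\omega^5$ is nonnegative on $[0,A+1]$. Let $\rho$ be the mean of the probability density proportional to it, and define
\[
f(u)=(u-\rho)\,\omega(u)^5.
\]
Then $\deg f=11$, and $H_f(A,1)=0$ by~\eqref{eq:chi}. With $\eta=1/400$, we have
\begin{equation}\label{eq:bounds}
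\omega\ge1\ \text{ on }[0,3/5],\qquad |f|\le\tfrac52\cdot4^{-5}<\eta\ \text{ on }[A,A+1].
\end{equation}

\begin{lemma}\label{lem:A}
For all $A\in[5/4,3/2]$, we have $2/13\le\rho<1/3$. For some algebraic $A$ in this interval, $\rho$ is algebraic and $\int_1^{A+1}f=0$.
\end{lemma}
\begin{proof}
The density proportional to $u(\ell-u)^{10}$ on $[0,\ell]$ has mean $2\ell/13$. Reweighting a density by a nondecreasing function cannot lower its mean, and reweighting it by a nonincreasing function cannot raise it.

On $(0,1)$, the ratio $\chi\omega^5/(u(1-u)^{10})$ is increasing, and the rest of the mass of $\chi\omega^5$ lies to the right of $1$. Hence $\rho\ge2/13$.

Now let $\ell=A+1/2$, so that $\omega=(\ell-u)^2-1/4$. On $(0,A]$, the ratio $\chi\omega^5/(u(\ell-u)^{10})$ is decreasing. Thus the mean conditioned on $[0,A]$ is at most $4/13$. The mass of $\chi\omega^5$ on $[0,A]$ is at least $9/50$ by~\eqref{eq:bounds}, and its mass on $[A,A+1]$ is at most $4^{-5}$. Therefore
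\[
\rho\le\frac4{13}+\frac52\cdot4^{-5}\cdot\frac{50}9<\frac13.
\]

Let $I(A)=\int_1^{A+1}f$. Since $(u-A)\omega^5<0$ almost everywhere on $[1,A+1]$,
\begin{equation}\label{eq:I}
I(A)<(A-\rho)\int_1^{A+1}\omega^5.
\end{equation}
For $A=5/4$, we have $\omega\le\frac54(A-u)$ on $[1,A]$. The last integral is then at most $(5/4)^5\,4^{-6}/6-1/2772<0$, so $I(5/4)<0$. For $A=3/2$, we have $\omega^5\ge0.56^5>1/20$ on $[1,11/10]$, so $I(3/2)>\frac1{10}\cdot\frac1{20}\cdot\frac23-\eta>0$. Both $\rho$ and $I$ are rational functions of $A$ with rational coefficients and no poles in the interval. The claim follows from the intermediate value theorem.
\end{proof}

We fix such an $A$, and write $H=H_f$ and $D_0=D(f,0;\cdot)$.

\begin{lemma}\label{lem:positive}
The polynomial $D_0$ is positive on $[0,\infty)^2\setminus\{(A,1)\}$.
\end{lemma}
\begin{proof}
The signs of $f$ on $[0,\rho)$, $(\rho,A)$, $(A,A+1)$ and $(A+1,\infty)$ are $-,+,-,+$. Also, $f'>0$ on $[0,\rho]$ and on $(A+1,\infty)$. By~\eqref{eq:bounds}, $f\ge-\eta$ on $[\rho,\infty)$, and $|f(u)|\ge|u-\rho|$ on $[0,3/5]$. Write
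\[
H(a,b)=\Phi(a)+\Psi(b,a+b),\quad \Phi(a)=-\int_0^auf\,du,\quad \Psi(b,n)=\int_b^n(u-b)f\,du.
\]
Since $H(A,1)=0$ and $\int_1^{A+1}f=0$, we have
\[
m:=\Phi(A)=-\Psi(1,A+1)=-\int_1^{A+1}(u-A)f\,du>0.
\]
By the signs of $f$, we have $\Phi\ge m$ on $[\rho,A+1]$, with equality only at $A$. We first let $a,b>0$ and distinguish four cases.

\smallskip\noindent[Case: $a\le\rho$] If $a+b\le A$, then $f(u+b)>f(u)$ for $0<u<a$, so $H>0$. Otherwise $b>\rho$, and
\[
H\ge\int_0^au(\rho-u-\eta)\,du\ge\frac{a^2}2\Bigl(\frac\rho3-\eta\Bigr)>0.
\]

\noindent[Case: $\rho\le a\le A+1$ and $b\ge\rho$] If $b\ge A+1$, then $\Psi(b,a+b)\ge0$. Otherwise the signs of $f$ give $\Psi(b,a+b)\ge\min\{0,\Psi(b,A+1)\}$. The derivative of $\Psi(b,A+1)$ with respect to $b$ is $\int_1^bf$, which is negative on $[\rho,1)$ and positive on $(1,A+1)$. Hence $\Psi(b,a+b)\ge-m$, with equality only if $b=1$. Thus $H>0$ unless $(a,b)=(A,1)$.

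\smallskip\noindent[Case: $\rho\le a\le A+1$ and $b<\rho$] Here
\begin{equation}\label{eq:case3}
H=-\int_0^a\min\{u,b\}f\,du+\int_a^{a+b}(u-b)f\,du.
\end{equation}
Let $a'=\min\{a,A\}$. On $[0,\rho]$ we have $f\le0$ and $\min\{u,b\}\ge bu/\rho$, and on $(a',a]$ we have $f\le0$. So the first term of~\eqref{eq:case3} is at least
\[
\frac b\rho\,\Phi(a')+\frac b\rho\int_\rho^{a'}(u-\rho)f\,du,
\]
where the last integrand is nonnegative. If $a+b\le A$, the second term of~\eqref{eq:case3} is nonnegative. Otherwise it is at least $-\frac52\eta b=-b/160$. But then $a'>3/5$, and
\[
\frac1\rho\int_\rho^{a'}(u-\rho)f\,du\ge\frac1\rho\int_\rho^{3/5}(u-\rho)^2\,du\ge\Bigl(\frac4{15}\Bigr)^3>\frac1{160}.
\]
In both situations, $H\ge mb/\rho$.

\smallskip\noindent[Case: $a\ge A+1$] Here $\partial_aH=a(f(a+b)-f(a))>0$, so $H(a,b)\ge H(A+1,b)>0$. In particular, $H\ge mb/\rho$ still holds for $b<\rho$.

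\smallskip
On the axes we use~\eqref{eq:D0}. For $a\ge\rho$, the last two cases give $D_0(a,0)\ge m/(\rho a^2)$. For $0\le a\le\rho$, we have $D_0(a,0)=\int_0^1sf'(as)\,ds>0$. For $b>0$, we have $D_0(0,b)=(f(b)-f(0))/(2b)$. This is positive because $f$ increases on $[0,\rho]$ and $f(0)\le-\rho<-\eta$.
\end{proof}

\begin{proposition}\label{prop:flatsum}
The pair $(f,(A,1))$ is a flat zero of $D$.
\end{proposition}
\begin{proof}
Let $x=a-A$ and $w=b-1$. We have
\[
H=\bigl(\Phi(a)-m\bigr)+\bigl(\Psi(b,A+1)+m\bigr)+\int_{A+1}^{a+b}(u-b)f\,du.
\]
The zeros of $f$ at $A$ and $A+1$ have order five. The three terms are therefore
\[
c_1x^6+O(|x|^7),\qquad \tfrac12f(1)w^2+O(|w|^3),\qquad c_2(x+w)^6+O\bigl((|x|+|w|)^7\bigr),
\]
where $c_1=A(A-\rho)/6$, $c_2=A(A+1-\rho)/6$ and $f(1)$ are positive. Using $2|x^3w|\le x^6+w^2$ and dividing by $a^2b$, we obtain (F1).

By~\eqref{eq:D0}, all monomials of degree $10$ have positive coefficients in $D_0$. Together with Lemma~\ref{lem:positive}, this gives the first part of (F2). The second part holds because $D$ has degree at most $10$ in $(a,b)$.

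The monomials that are not low span an ideal, and multiplication by $a^2b$ is invertible modulo this ideal. It thus suffices to prove (F3) for $H_p$, which has nine low coefficients. Since
\[
\partial_aH_p(a,1)=a\bigl(p(a+1)-p(a)\bigr),\qquad \partial_a\partial_bH_p(a,1)=a\,p'(a+1),
\]
the seven coefficients of $x,\dots,x^5,xw,x^2w$ can be given arbitrary values by prescribing the derivatives of $p$ of orders $0,\dots,4$, first at $A+1$ and then at $A$. Hermite interpolation does this with $\deg p\le9$.

These seven coefficients vanish for $p$ in the span of $\omega^4$ and $\omega^5$, because $\omega(A+x)=x(x-1)$ and $\omega(A+1+x)=x(x+1)$. On this span, the coefficients of $1$ and $w$ are $-\int_0^{A+1}\chi p$ and $-\int_1^{A+1}p$. It remains to show that these two functionals are independent there. The second is nonzero at $\omega^4$, and it vanishes at
\[
p=\omega^4(\omega-\theta),\qquad \theta=\int_1^{A+1}\omega^5\Big/\int_1^{A+1}\omega^4.
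\]
We have $\theta>0$ by~\eqref{eq:I}. Also $\theta\le\omega(1)$, since $\theta$ is a weighted average of $\omega$ over $[1,A+1]$. Thus $p>0$ on $(0,1)$ and $p<0$ on $(A,A+1)$, and
\[
\int_0^{A+1}\chi p=\int_0^1up\,du-\int_A^{A+1}up\,du>0.
\]
This proves (F3).
\end{proof}

\begin{theorem}\label{thm:sumhard}
For every fixed $d\ge11$, membership in $\Asum_d$ is coNP-complete.
\end{theorem}
\begin{proof}
Given $p$ and $h$, let $g(a,b)=G_p(ha,hb)-p(0)$. This is a symmetric rational polynomial of degree at most $11$ with $g(0,0)=0$. We have $ab\,g=F^\sharp$ for any $F$ with $F(0)=0$ and $F''(u)=p(hu)-p(0)$, so the objective function is uniform. Moreover,
\[
g(a+1,b)-g(a,b)=h\,D(p,h;ha,hb).
\]
By Proposition~\ref{prop:ckmm}, $g\in\Asum_d$ if and only if $D(p,h;\cdot)>0$ on $Z\cap h\Z^2$. Now apply Lemma~\ref{lem:reduction} and Propositions~\ref{prop:flatsum} and~\ref{prop:conp}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
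\section{Lower Bounds for Max-Type Objective Functions}\label{sec:max}

In this section, we prove the corresponding results for the max type. The flat zero is now obtained by polynomial approximation, so its degree is not explicit.

\subsection{Cubic Scaling Functions and Finite Descriptions}

\begin{proposition}[{Ando and Tsukuba~\cite[Theorem~3.1]{AT}}]\label{prop:at}
Put $g(0,t)=g(t,0)=0$. A max-type objective function with symmetric scaling function $g$ is admissible if and only if it is uniform and $g(a+c,b+e)>g(a,b)+g(c,e)$ for all nonnegative integers $a,b,c,e$ of which at most one is zero.
\end{proposition}

The proof in~\cite{AT} appeals to $g>0$, which we do not assume. It is used only to show that $s\,g(a+c,b+e)-s\,g(a,b)-t\,g(c,e)>0$ when $s\ge t\ge0$ and $s>0$. This expression equals
\[
(s-t)\bigl(g(a+c,b+e)-g(a,b)\bigr)+t\bigl(g(a+c,b+e)-g(a,b)-g(c,e)\bigr).
\]
The inequalities with one zero entry make $g$ strictly increasing on $\N^2$, so the step is valid without $g>0$.

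We regard $z\in[0,\infty)^4$ as a table with rows $(z_1,z_2)$ and $(z_3,z_4)$. Put $N=z_1+z_2+z_3+z_4$ and $\pi=z_1z_4+z_2z_3$. For a function $F$ with $F(0)=0$, define
\[
Q_F(z)=F(N)+\sum_{i=1}^4F(z_i)-F(z_1+z_2)-F(z_3+z_4)-F(z_1+z_3)-F(z_2+z_4).
\]
This is invariant under exchanging the rows, exchanging the columns, and transposition. We may therefore restrict attention to
\[
Z=\{z\in\R^4\mid 0\le z_1\le z_2\le z_3,\ z_1\le z_4,\ z_2>0,\ z_4>0\}.
\]
By Lemma~\ref{lem:normal} and Proposition~\ref{prop:at},
\begin{equation}\label{eq:Amax}
\Amax_d=\{F^\sharp\mid\deg F\le d,\ F(0)=0,\ Q_F>0\text{ on }Z\cap\Z^4\}.
\end{equation}

Write $Q_j$ for $Q_{x^j}$. By inclusion and exclusion, $Q_j$ is the sum of $z_{i_1}\cdots z_{i_j}$ over the words $i_1\cdots i_j$ that contain both $1$ and $4$, or both $2$ and $3$. Hence $Q_1=0$, $Q_2=2\pi$, and
\begin{equation}\label{eq:Qj}
2\pi N^{j-2}\le Q_j\le j(j-1)\,\pi N^{j-2}\qquad(j\ge2).
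\end{equation}

\begin{theorem}\label{thm:semimax}
The set $\Amax_3$ consists of the polynomials $ab\,(\lambda(a+b)+\mu)$ with $\lambda\ge0$ and $4\lambda+\mu>0$. The set $\Amax_d$ is semialgebraic if and only if $d\le3$.
\end{theorem}
\begin{proof}
For $F=\lambda x^3/3+\mu x^2/2$, we have $F^\sharp=ab\,(\lambda(a+b)+\mu)$ and
\[
\frac{Q_F}{\pi}=\lambda\,\frac{z_1z_4(N+z_2+z_3)+z_2z_3(N+z_1+z_4)}{z_1z_4+z_2z_3}+\mu.
\]
On $Z\cap\Z^4$, the fraction multiplying $\lambda$ is unbounded and has minimum $4$, attained at $(0,1,1,1)$. This proves the first assertion, and also semialgebraicity for $d\le3$.

For $d\ge4$, restrict~\eqref{eq:Amax} to $F=x^4-tx^3+\nu x^2$. By~\eqref{eq:Qj}, Lemma~\ref{lem:semi} applies with $u=Q_3/Q_2\in[N,3N]$ and $v=Q_4/Q_2\ge N^2$.
\end{proof}

\subsection{Complexity of Recognition}

\begin{theorem}\label{thm:maxhard}
There is a constant $d_0$ such that, for every fixed $d\ge d_0$, membership in $\Amax_d$ is coNP-complete.
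\end{theorem}

The proof needs two lemmas. Let $r_i$ and $c_i$ be the sums of the row and the column that contain $z_i$. Our starting point is that
\[
Q_{x\ln x}(z)=\sum_iz_i\ln\frac{Nz_i}{r_ic_i}
\]
is $N$ times the mutual information of the table $z/N$. It is nonnegative and vanishes exactly when $z_1z_4=z_2z_3$. By Pinsker's inequality, it is at least a positive constant times $(z_1z_4-z_2z_3)^2/N^3$; see~\cite{CT}. We shall shrink this set of zeros to a single point of $Z$.

For $t>0$, put $\ell_t(x)=\max\{0,\ln(x/t)\}$ and $Q^t=Q_{x\ell_t(x)}$.

\begin{lemma}\label{lem:trunc}
We have $Q^t\ge0$ on $[0,\infty)^4$. If $z_1z_4=z_2z_3>0$ and $\min_iz_i<t<N$, then $Q^t(z)>0$.
\end{lemma}
\begin{proof}
By continuity, we may assume that all $z_i$ are positive. We have
\[
Q^t(z)=\sum_iz_i\bigl(\ell_t(N)+\ell_t(z_i)-\ell_t(r_i)-\ell_t(c_i)\bigr).
\]
Call a row or column \emph{large} if its sum exceeds $t$. Let $R$, $C$ and $S$ be the sums of the entries lying in a large row, in a large column, and in both, respectively. If the row and the column of $z_i$ are large, its term is at least $z_i\ln(Nz_i/(r_ic_i))\ge z_i-r_ic_i/N$. If only its row is large, its term is at least $z_i\ln(N/r_i)\ge z_i(1-R/N)$. All other terms are nonnegative. Hence
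\[
Q^t(z)\ge S-\frac{RC}N+(R-S)\Bigl(1-\frac RN\Bigr)=\frac RN\,(N-R-C+S)\ge0.
\]

If $z_1z_4=z_2z_3$, then $\ln N+\ln z_i=\ln r_i+\ln c_i$, and $r_i,c_i$ lie strictly between $z_i$ and $N$. By the convexity of $\max\{0,\cdot\}$, each term is nonnegative, and it is positive when $z_i<t<N$.
\end{proof}

Fix the interior point
\[
z^\circ=\tfrac1{195}\,(200,210,220,231)
\]
of $Z$, with total $N^\circ=861/195$. Its entries, row sums, column sums and total are nine distinct numbers in $(1,9/2)$, which we call the \emph{nodes}. The whole line through $z^\circ$ in the direction $v=(0,0,20,21)$ satisfies $z_1z_4=z_2z_3$. Choose $U\in\mathrm{GL}_4(\Z)$ with first column $v$, and write $z=z^\circ+U(x,w)$.

We use the following identity, valid for smooth $F$ with $F(0)=0$. It is checked by evaluating each of the three integrals as an iterated difference of $F$:
\begin{align}
Q_F(z)=\int_{[0,1]^4}\Bigl(&z_1z_4F''(t_1z_1+z_2+z_3+t_4z_4)+z_2z_3F''(z_1+t_2z_2+t_3z_3+z_4)\notag\\
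&-z_1z_2z_3z_4\,F^{(4)}(t_1z_1+t_2z_2+t_3z_3+t_4z_4)\Bigr)\,dt.\label{eq:integral}
\end{align}
Since $z_1z_2z_3z_4\le\pi^2$, it follows for $N\le R\le6$ that
\begin{equation}\label{eq:Qbound}
|Q_F|=O\bigl(\|F\|_{C^4[0,R]}\,\pi\bigr),\qquad Q_F\ge\pi\min_{[0,R]}F''-\pi^2\|F\|_{C^4[0,R]}.
\end{equation}

\begin{lemma}\label{lem:smooth}
There is a smooth function $F$ on $[0,6]$, with $F(0)=0$, such that $Q_F$ has an expansion as in {\rm(F1)} at $z^\circ$ and, for some $c'>0$,
\begin{equation}\label{eq:star}
Q_F(z)\ge c'\pi\,|z-z^\circ|^6\qquad(z\in Z,\ N\le6).
\end{equation}
\end{lemma}
\begin{proof}
Let $\vartheta$ be a smooth function on $[0,\infty)$ that is zero on $[1,9/2]$ and positive elsewhere. Put
\[
F_0(u)=\int_0^\infty u\,\ell_t(u)\,\vartheta(t)\,dt=u^2\int_0^1\ln(1/s)\,\vartheta(us)\,ds.
\]
Then $F_0$ is smooth on $[0,\infty)$. Its second derivative $\vartheta(u)+\int_0^1\vartheta(us)\,ds$ is positive. On $[1,9/2]$, the function $F_0$ is a positive multiple of $u\ln u$ plus a multiple of $u$.

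By Lemma~\ref{lem:trunc}, $Q_{F_0}=\int Q^t\,\vartheta(t)\,dt\ge0$. Suppose that $Q_{F_0}(z)=0$ and $\pi>0$. Then $Q^t(z)=0$ for all $t\notin[1,9/2]$. For small $t$ we have $Q^t(z)=Q_{x\ln x}(z)$, so $z_1z_4=z_2z_3>0$. The second part of Lemma~\ref{lem:trunc} now places $z$ in the compact set
\[
Y=\{z\mid z_1z_4=z_2z_3,\ \min_iz_i\ge1,\ N\le9/2\}.
\]
By compactness, and by~\eqref{eq:Qbound} where $\pi$ is small, $Q_{F_0}/\pi$ has a positive lower bound on $\{z\ge0\mid\pi>0,\ N\le6\}$ outside each neighborhood of $Y$.

On $Y$, the entries lie in $[1,3/2]$, the row and column sums in $[2,5/2]$, and the total in $[4,9/2]$. Choose a smooth function $G$ with $G(0)=0$ that equals
\[
(u-z_1^\circ)^2(u-z_2^\circ)^2(u-z_3^\circ)^6(u-z_4^\circ)^6,\qquad0,\qquad(u-N^\circ)^6
\]
near these three intervals, respectively. On a neighborhood of $Y$, we then have $Q_G=\sum_iG(z_i)+G(N)\ge0$. If $z\in Y$ and $Q_G(z)=0$, the entries of $195z$ lie in $\{200,210,220,231\}$ and add up to $861$. So exactly one entry is $231$, and the others are $200,210,220$ or $210,210,210$. Together with $z_1z_4=z_2z_3$ and $z\in Z$, this forces $z=z^\circ$.

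Let $F=F_0+\tau G$ with $\tau>0$ small. By the above and~\eqref{eq:Qbound}, $Q_F/\pi$ has a positive lower bound on $Z\cap\{N\le6\}$ outside each neighborhood of $z^\circ$. Near $z^\circ$, for some $c_0>0$,
\[
Q_F=\bigl[c_0Q_{x\ln x}+\tau G(z_1)+\tau G(z_2)\bigr]+\tau\bigl[G(z_3)+G(z_4)+G(N)\bigr].
\]
The first bracket is analytic and nonnegative, and it vanishes on the line $w=0$. It therefore equals $q(w)+O((|x|+|w|)|w|^2)$ for a quadratic form $q$. It is also at least a positive multiple of
\[
(z_1z_4-z_2z_3)^2+(z_1-z_1^\circ)^2+(z_2-z_2^\circ)^2.
\]
The three squared functions have independent differentials at $z^\circ$, so $q$ is positive definite. The second bracket is a positive multiple of $x^6$ plus $O(|w|(|x|+|w|)^5+|x|^7)$. This gives the expansion in (F1), which also implies~\eqref{eq:star} near $z^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maxhard}]
Membership is in coNP by the argument of Proposition~\ref{prop:conp}, with~\eqref{eq:Qj} as the growth estimate. For hardness, we turn the function $F$ of Lemma~\ref{lem:smooth} into a flat zero.

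\smallskip\noindent[Polynomial approximation] For a smooth function $E$, let $\Pi E$ be the polynomial of degree at most $63$ that vanishes at $0$ and has the same derivatives of orders $0,\dots,6$ as $E$ at the nine nodes. Suppose that $E(0)=0$ and $\Pi E=0$. Then $Q_E=O(|z-z^\circ|^7)$, so adding $E$ preserves the expansion in (F1). Moreover, for $R\in\{9/2,6\}$,
\begin{equation}\label{eq:E}
|Q_E(z)|=O\bigl(\|E\|_{C^7[0,R]}\,\pi\,|z-z^\circ|^6\bigr)\qquad(z\in Z,\ N\le R),
\end{equation}
by Taylor's theorem near $z^\circ$ and by~\eqref{eq:Qbound} elsewhere. Take a polynomial $P_0$ with $P_0(0)=0$ that is close to $F$ in $C^7[0,6]$, and put $P=P_0+\Pi(F-P_0)$. By~\eqref{eq:E}, $P$ has both properties in Lemma~\ref{lem:smooth} if $P_0$ is close enough.

\smallskip\noindent[Large tables] Let $e_K(u)=(u/5)^K$ and $P_K=P+e_K-\Pi e_K$. As $K\to\infty$, we have $e_K\to0$ in $C^7[0,9/2]$, and hence $\Pi e_K\to0$. So, for large $K$, the polynomial $P_K$ satisfies a bound of the form~\eqref{eq:star}. For $N\le9/2$ this follows from~\eqref{eq:E}. For $9/2\le N\le6$ it follows from $Q_{e_K}\ge0$, from~\eqref{eq:Qbound} applied to $\Pi e_K$, and from $N^\circ<9/2$. For $N\ge6$, the bounds~\eqref{eq:Qj} give
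\[
Q_{P_K}\ge\pi\bigl(2\cdot5^{-K}N^{K-2}-CN^r\bigr)
\]
with $C$ and $r$ independent of $K$. For large $K$, this is at least $5^{-K}\pi N^{K-2}$ for all $N\ge6$.

Fix such a $K>\max\{63,\deg P\}$, and let $d_0=K$. Let $p$ range over the polynomials of degree at most $K$ with $p(0)=0$, and put
\[
D(p,h;z)=Q_p(z),\qquad\Omega=\pi\,(1+N)^{K-2}.
\]
The bounds above and~\eqref{eq:Qj} show that $(P_K,z^\circ)$ satisfies (F1) and (F2).

\smallskip\noindent[Rational coefficients] Consider the polynomials $p$ for which $Q_p$ contains no low monomial and no monomial $x^3w_j$. They form a linear space defined over the rationals, and it contains $P_K$. For $p$ in this space, $Q_p$ has the shape of the expansion in (F1), with $q$ and $c$ depending linearly on $p$. The difference $Q_p-Q_{P_K}$ is $O(|p-P_K|(|w|^2+x^6))$ near $z^\circ$, and it is $O(|p-P_K|\,\Omega)$ on $Z$. Hence (F1) and (F2) hold for a rational $p^\circ$ in this space that is close enough to $P_K$.

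\smallskip\noindent[Surjectivity] The linear forms $z_3$, $z_4$, $z_1+z_3$ and $z_2+z_4$ are independent, and none vanishes at $v$. After subtracting their values at $z^\circ$ and rescaling, they become a basis $x+l_i(w)$, $1\le i\le4$, of the linear forms in $(x,w)$. The nodes are distinct. So, for each $i$ and each $0\le j\le5$, Hermite interpolation gives a polynomial $p$ with
\[
Q_p=(x+l_i(w))^j+O(|z-z^\circ|^7).
\]
The low part of $Q_p$ is $x^j$ for $j\in\{0,4,5\}$, and it is $x^{j-1}(x+j\,l_i(w))$ for $j\in\{1,2,3\}$. For each of the latter $j$, the four forms $x+j\,l_i(w)$ are again a basis. Thus these low parts span all low monomials, which is (F3).

\smallskip
Therefore $(p^\circ,z^\circ)$ is a flat zero. Given $p$ and $h$, let $g(a,b)=p^\sharp(ha,hb)$. By~\eqref{eq:Amax}, for $d\ge d_0$ we have $g\in\Amax_d$ if and only if $Q_p>0$ on $Z\cap h\Z^4$. Lemma~\ref{lem:reduction} completes the proof.
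\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks}\label{sec:conc}

Ando and Tsukuba~\cite{AT} described the admissible quadratic scaling functions without constant term by inequalities in their coefficients. We have shown that semialgebraic descriptions end at degree two for the sum type and at degree three for the max type. We have also shown that recognition is coNP-complete from degree $11$ on for the sum type, and from some fixed degree on for the max type.

The hardness depends on the binary encoding. The proof of Proposition~\ref{prop:conp} gives a pseudopolynomial algorithm in each fixed degree, and the same holds for the max type. Our results concern admissibility for all finite data sets, not for data sets of a given size.

The complexity of membership in $\Asum_d$ remains open for $5\le d\le10$. It would also be of interest to find the smallest possible $d_0$ in Theorem~\ref{thm:maxhard}.

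%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proof Deferred from Section~\ref{sec:sumhard}}

Manders and Adleman~\cite{MA} proved that the following problem is NP-complete: given nonnegative integers $\alpha,\beta,\gamma$ in binary, with $\beta\ge1$, decide whether some integer $s$ with $0\le s\le\gamma$ satisfies $s^2\equiv\alpha\pmod\beta$. We may assume that $\alpha<\beta$ and $\gamma\le\beta$.

Near a flat zero, $D_0$ is small only along the line $w=0$. A small change of $p$ can bend this line only slightly. If we also tilt it against the lattice, however, the slight bend becomes the parabola $\beta j=s^2-\alpha$ in a suitable lattice basis.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $B$ be a sufficiently large integer constant. All other constants, including those in $O(\cdot)$, are independent of $B$ and of $(\alpha,\beta,\gamma)$. Put
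\[
\varepsilon=\frac1{B\beta^4},\quad\delta=\varepsilon^2,\quad\kappa=\delta^7,\quad L=\kappa^{-2},\quad h=\frac{\kappa^5}\beta,\quad\sigma=\frac{\kappa^7}{\beta^2}.
\]
Then $L$ and $1/h$ are integers, $h/L=\sigma\beta$, and $\kappa(hL)^2=\sigma$. We construct $p$ such that $D(p,h;z)\le0$ for some $z\in Z\cap h\Z^k$ if and only if the required $s$ exists.

\smallskip\noindent[Construction of $p$] The data $p^\circ$, $z^\circ$ and $q$ are fixed and algebraic. We can therefore compute in polynomial time a point $\hat z\in h\Z^k$ within $O(h)$ of $z^\circ$, and rational $\hat p$ and $\hat q$ whose coefficients are within $\kappa$ of those of $p^\circ$ and $q$. Let $e_1$ be the first unit vector of $\R^{k-1}$. We use the tilted coordinates
\begin{equation}\label{eq:tilt}
z=\hat z+U\Bigl(x,\ w+\frac xL\,e_1\Bigr),
\end{equation}
and define
\[
R(x,w)=\hat q\bigl(w-(\kappa x^2-\sigma\alpha)e_1\bigr)+\varepsilon\bigl(\kappa^2x^4-\sigma^2(\gamma^4+\tfrac12)\bigr),\qquad J=R-\hat q(w).
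\]
The polynomial $J$ contains only low monomials, and its coefficients are $O(\kappa)$.

Let $\Lambda_0$ be the matrix of the map in (F3). By (F1), $\Lambda_0p^\circ=0$. Let $\Lambda$ be the rational matrix that sends $p$ to the low coefficients of $D(p,h;\cdot)$ in the coordinates~\eqref{eq:tilt}. Since $h$ and $1/L$ are at most $\kappa$, we have $\Lambda=\Lambda_0+O(\kappa)$. Thus $\Lambda^+=\Lambda^{\top}(\Lambda\Lambda^{\top})^{-1}$ exists and is $O(1)$, and $\Lambda\hat p=O(\kappa)$. Identifying $J$ with its coefficient vector, set
\[
p=\hat p+\Lambda^+(J-\Lambda\hat p).
\]
This rational vector is computable in polynomial time, and it satisfies $\Lambda p=J$ and $|p-p^\circ|=O(\kappa)$. From now on, $D$ stands for $D(p,h;z)$ in the coordinates~\eqref{eq:tilt}.

\smallskip\noindent[Distant points] If $z\in Z$ and $|x|+|w|>\delta$, then $|z-z^\circ|$ is at least a positive constant times $\delta$. By (F1) and (F2), $D_0(z)/\Omega(z)$ is at least a positive constant times $\delta^6$, while $|D-D_0(z)|/\Omega(z)=O(\delta^7)$. Hence $D>0$.

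\smallskip\noindent[Nearby points] Let $|x|+|w|\le\delta$. Such points lie in $Z$. The polynomial $D-D_0(z^\circ+U(x,w))-J$ has coefficients $O(\kappa)$ and no low monomials, so its value is $O(\kappa(|w|^2+x^6))$. By (F1),
\begin{equation}\label{eq:local}
D=R+cx^6+O\bigl(\delta(|w|^2+x^6)\bigr).
\end{equation}

A point lies in $h\Z^k$ exactly when $x/h$, $s=(w_1+x/L)/h$ and $w_2/h,\dots,w_{k-1}/h$ are integers. Put $j=Ls-x/h$ and $\xi=s-j/L$. The points of $h\Z^k$ are then given by
\[
x=hL\xi,\qquad w=\sigma\beta\,(j,Ly_2,\dots,Ly_{k-1})\qquad(s,j,y_2,\dots,y_{k-1}\in\Z).
\]
Let $u=w/\sigma-(\xi^2-\alpha)e_1$, so that $u_1=\beta j-\xi^2+\alpha$. Since $\kappa x^2=\sigma\xi^2$, we have
\begin{equation}\label{eq:scaled}
\frac R{\sigma^2}=\hat q(u)+\varepsilon\bigl(\xi^4-\gamma^4-\tfrac12\bigr),\qquad\frac{|w|^2}{\sigma^2}\le3\bigl(|u|^2+\xi^4+\beta^2\bigr).
\end{equation}

\smallskip\noindent[The ``only if'' part] Suppose that $D\le0$ at a point of $Z\cap h\Z^k$. It is a nearby point. The terms of~\eqref{eq:local} involving $x^6$ have a nonnegative sum, because $\delta$ is small. Hence~\eqref{eq:scaled} gives, for a constant $c_1>0$,
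\[
c_1|u|^2+\varepsilon\bigl(1-O(\varepsilon)\bigr)\xi^4\le\varepsilon\bigl(\gamma^4+\tfrac12\bigr)+O(\varepsilon^2\beta^2).
\]
As $\gamma\le\beta$ and $\varepsilon\beta^4=1/B$, we obtain
\[
|u|^2=O(1/B),\qquad\xi^4\le\gamma^4+\tfrac12+O(1/B).
\]
In particular, $\xi=O(\beta)$ and $j=O(\beta)$. Thus $s-\xi=O(\beta/L)$, and both $s^2-\xi^2$ and $s^4-\xi^4$ are $O(\beta^4/L)=O(1/B)$. It follows that
\[
|\beta j-s^2+\alpha|<1,\qquad s^4<\gamma^4+1.
\]
By integrality, $s^2\equiv\alpha\pmod\beta$ and $|s|\le\gamma$. So $|s|$ is a solution.

\smallskip\noindent[The ``if'' part] Suppose that $s^2-\alpha=\beta j$ and $0\le s\le\gamma$. Then $|j|\le\beta$. Take $y_2=\dots=y_{k-1}=0$. We have $x=O(\kappa^3)$ and $|w|\le\sigma\beta^2=\kappa^7$, so the point is nearby. Also, $|u|=|s^2-\xi^2|=O(\beta^2\kappa^2)$ and $\xi^4\le\gamma^4+O(1/B)$. Both $\hat q(u)$ and $x^6/\sigma^2$ are $O(\beta^4\kappa^4)=O(\varepsilon/B)$, and $\delta|w|^2/\sigma^2\le\varepsilon/B$. By~\eqref{eq:local} and~\eqref{eq:scaled},
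\[
D\le\sigma^2\varepsilon\bigl(-\tfrac12+O(1/B)\bigr)<0.\qedhere
\]
\end{proof}

\begin{thebibliography}{9}
\bibitem{AT} K.~Ando and R.~Tsukuba, Characterizing admissible objective functions for hierarchical clustering, arXiv:2604.23628 (2026).
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{CKMM} V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn and C.~Mathieu, Hierarchical clustering: objective functions and algorithms, \emph{J.~ACM} 66 (2019), Article~26.
\bibitem{CT} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{Das} S.~Dasgupta, A cost function for similarity-based hierarchical clustering, \emph{Proc.\ STOC 2016}, 118--127.
\bibitem{DHKW} J.~A.~De Loera, R.~Hemmecke, M.~K\"oppe and R.~Weismantel, Integer polynomial optimization in fixed dimension, \emph{Math.\ Oper.\ Res.} 31 (2006), 147--153.
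\bibitem{DHWZ} A.~Del Pia, R.~Hildebrand, R.~Weismantel and K.~Zemmer, Minimizing cubic and homogeneous polynomials over integers in the plane, \emph{Math.\ Oper.\ Res.} 41 (2016), 511--530.
\bibitem{MA} K.~L.~Manders and L.~Adleman, NP-complete decision problems for binary quadratics, \emph{J.~Comput.\ System Sci.} 16 (1978), 168--184.
\bibitem{Wei} L.~Wei, Cubic optimization over three nonnegative integers is NP-hard, arXiv:2611.07269 (2026).
\end{thebibliography}
\end{document}
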